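# On the Non-Convergence of Reinforcement Learning to Mixed Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks which mixed equilibria can be learnt by two players who use Erev and Roth's reinforcement rule. Adding to a player's payoff an amount which depends only on the opponent's action changes no incentives. Yet in almost every zero-sum game whose equilibrium uses three or more actions, some such change makes play fail to converge with probability one. In almost every general-sum game, adding a large constant to all payoffs makes every equilibrium with three or more actions unstable, and those with exactly three are then reached with probability zero. Generically, the equilibria which are stable under all such changes are precisely the pure ones and those of Matching Pennies type on two actions. The results cover equilibria which are neutrally stable to first order, where the standard non-convergence theorems do not apply.

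JEL Classification Numbers: C72, C73, D83

Keywords: reinforcement learning, mixed equilibrium, strategic equivalence

## 1. Introduction

This paper studies when the reinforcement rule of Erev and Roth (1998) can lead two players to a mixed equilibrium. Under the rule each action is chosen with probability proportional to the total payoff it has earned so far.

Beggs (2002) shows that in constant-sum games average payoffs converge to the value. He also shows that strategies converge to a unique equilibrium if it is pure or the game is 2×2. In his Section 6(b) he observes that the rule responds to payments which depend only on the opponent's action, although these are strategically irrelevant. He leaves open whether convergence survives them.

It is shown here that it does not. Take almost any zero-sum game whose equilibrium uses at least three actions. There is a fixed schedule of such payments under which, once base payoffs are large enough, strategies almost surely fail to converge (Theorem 2). Without the payments the same equilibrium is asymptotically stable.

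In almost every general-sum game no special payments are needed. Adding a large constant to all payoffs makes every equilibrium with three or more actions unstable, and those with exactly three are then reached with probability zero (Theorem 3). Pure equilibria, and two-action equilibria of Matching Pennies type, survive all such changes (Theorem 4). For almost every two-player game this identifies the equilibria whose stability is guaranteed by incentives alone.

The closest earlier work is Hopkins and Posch (2005). They prove that the rule does not converge to equilibria which are linearly unstable under the replicator dynamic, including those on the boundary. Laslier, Topol and Walliser (2001) prove that strict equilibria are reached with positive probability. Neither result covers mixed equilibria whose linearisation on the support has purely imaginary eigenvalues. These occur in an open set of games and include all mixed equilibria of generic zero-sum games. Posch (1997) finds cycling in 2×2 games, but for a renormalised rule. Hopkins (2002), Bravo (2016) and Funai (2019) study other modifications of the rule.

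The non-convergence theorems of Pemantle (1990) and Brandière and Duflo (1996) need an eigenvalue with positive real part, so a different argument is used. The two-population replicator dynamic preserves volume (Eshel and Akin (1983), Hofbauer (1996)). Reinforcement learning adds a weak friction, which is enough for convergence when there is a single oscillation. With three actions there are two oscillations. They interact, and the interaction can overwhelm the friction. Amplitude equations and invariant rays were introduced for such problems by Molchanov (1961). The shadowing of a stochastic approximation by a single solution follows Benaïm (1999, Section 8).

Section 2 sets out the model. Section 3 gives a general criterion for non-convergence. Section 4 applies it to games equivalent to zero-sum ones, and Section 5 to general games. Section 6 discusses extensions and what remains open. Proofs not given in the text are in the Appendix.

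## 2. The Learning Model

Two players repeatedly play a finite game. When actions $i$ and $j$ are chosen they receive $\alpha_{ij}>0$ and $\beta_{ij}>0$. After $n$ stages their reinforcements are $A_i(n)$ and $B_j(n)$, with totals $A(n)$ and $B(n)$. At the next stage they choose independently, with probabilities

$$p_i(n)=A_i(n)/A(n),\qquad q_j(n)=B_j(n)/B(n). \tag{1}$$

Each then adds the payoff received to the reinforcement of the action used. All results hold for arbitrary positive initial reinforcements.

The vector $w(n)=(A_i(n)/n,\,B_j(n)/n)$ is a stochastic approximation with steps $1/(n+1)$ and bounded martingale noise. Its mean dynamic is

$$\dot a_i=a_i\left(\frac{(\alpha q)_i}{a}-1\right),\qquad \dot b_j=b_j\left(\frac{(p\beta)_j}{b}-1\right), \tag{2}$$

where $a=\sum a_i$, $b=\sum b_j$, $p_i=a_i/a$ and $q_j=b_j/b$. Stage $n$ corresponds to time $\ln n$.

A Nash equilibrium $(p^*,q^*)$ with payoffs $v_1,v_2$ gives the rest point $w^*=(v_1p^*,v_2q^*)$. The equilibrium is called

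- *stable* if $w^*$ is asymptotically stable under (2);
- *unstable* if $w^*$ is not even Lyapunov stable;
- *learnable* if $(p(n),q(n))$ converges to it with positive probability.

**Lemma 1** *(a) Almost surely, the strategies converge if and only if both players' empirical frequencies do, and any limit is a Nash equilibrium. (b) A stable equilibrium is learnable.*

Two games are *strategically equivalent* if each player's payoffs differ only by a positive factor and by a term depending on the opponent's action. A game with payoffs of any sign is equivalent to games with positive payoffs, and learning is considered only in the latter.

Call an equilibrium *regular* if its two supports have the same size $s$ and every unused action is strictly inferior. Almost every game has finitely many equilibria, all regular (Harsanyi (1973)). Almost every zero-sum game has a unique equilibrium, which is regular (Bohnenblust, Karlin and Shapley (1950)). Only regular equilibria are considered below, and $r=s-1$.

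On the face where unused actions have weight zero, let $x,y\in\mathbb R^r$ be linear coordinates for $\ln(p/p^*)$ and $\ln(q/q^*)$, taken modulo constant vectors. The ordinary replicator dynamic then has the form

$$\dot x=X(y),\qquad \dot y=Y(x), \tag{3}$$

and (2) becomes

$$\dot x=X(y)/a,\qquad \dot y=Y(x)/b,\qquad \dot a=p\alpha q-a,\qquad \dot b=p\beta q-b .$$

Put $P=DX(0)DY(0)$. The eigenvalues of (2) at $w^*$ are the square roots of those of $P/(v_1v_2)$, together with $-1$ twice and one negative number for each unused action.

**Result HP** (Hopkins and Posch (2005)) *If the linearisation of (3) at zero has an eigenvalue with positive real part, the equilibrium is not learnable.*

If $P$ has distinct non-zero eigenvalues, the only other possibility is that they are all negative. A mixed equilibrium of this kind is called *elliptic*. It is called *cyclic* if also $s=2$, so that best replies on the support go round as in Matching Pennies. At an elliptic equilibrium (2) has eigenvalues $\pm i\omega_1,\dots,\pm i\omega_r$. The frequencies $\omega_k>0$ are *independent* if they are linearly independent over the rationals. These properties are preserved by strategic equivalence.

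## 3. Learning near a Mixed Equilibrium: General Results

### 3.1 A Criterion for Non-Convergence

The following facts are standard. See Carr (1981) and, for (ii), the reduction theorem in Shilnikov et al. (1998, Section 5.1).

**Result CM** *Suppose a smooth vector field has a rest point at which no eigenvalue has positive real part. The following hold with any prescribed finite degree of smoothness.*

*(i) There is a locally invariant centre manifold, tangent to the centre eigenspace. It contains all nearby rest points, and its Taylor coefficients are uniquely determined.*

*(ii) There is a submersion $\pi$ from a neighbourhood of the rest point to this manifold which carries solutions to solutions. At the rest point, $D\pi$ is the projection along the stable eigenspace.*

*(iii) The rest point is asymptotically stable if it is so within the manifold.*

Consider an elliptic equilibrium with independent frequencies. The centre manifold can be taken inside the face of the support, since that face is invariant. By the Poincaré–Dulac theorem, for any $N\ge2$ it has coordinates $z\in\mathbb C^r$ in which

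$$\dot z_k=z_k\Big(i\omega_k+\sum_l\Gamma_{kl}I_l+Q_k(I)\Big)+O(|z|^{2N+1}),\qquad I_l=|z_l|^2. \tag{4}$$

Here $Q_k$ is a polynomial with no constant or linear terms. Writing $C=2\,\mathrm{Re}\,\Gamma$ and $|I|=\sum I_k$ gives

$$\dot I_k=I_k\big((CI)_k+O(|I|^2)\big)+O(|I|^{N+1}). \tag{5}$$

Call $C$ the *amplitude matrix*. Its entry $C_{kl}$ measures how oscillation $l$ affects the growth of oscillation $k$. Rescaling $z_l$ multiplies column $l$ by a positive number.

Given the linear coordinates, $\Gamma$ is determined by the Taylor coefficients of the field up to order three, and so does not depend on $N$. It is defined, and smooth in those coefficients, whenever the frequencies satisfy no integer relation $\sum n_k\omega_k=0$ with $0<\sum|n_k|\le4$.

Three conditions on a matrix $C^0$ will be used.

**Condition V** *$C^0_{ll}+\sum_kC^0_{kl}=0$ for every $l$.*

**Condition D** *$C^0$ is non-singular and has no zero on its diagonal.*

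**Condition B** *The system $\dot I_k=I_k(C^0I)_k$ has no non-zero, non-negative solution which is defined and bounded for all real $t$.*

Condition V says that volume is preserved to leading order, since the divergence of (4) is

$$\sum_l\Big(C_{ll}+\sum_kC_{kl}\Big)I_l+O(|I|^2). \tag{6}$$

Exact preservation of volume would rule out convergence from a set of positive measure. The next lemma gives conclusions which survive a small friction.

**Lemma 2** *Let $C^0$ satisfy V and D. There is $\eta>0$ such that the following hold whenever a positive multiple of $C$ is within $\eta$ of $C^0$.*

*(a) The origin is not Lyapunov stable under (4).*

*(b) Given $K$, for $N$ large there is a set $E$ of Hausdorff dimension less than $2r$ with this property: every solution with $|I(t)|\le K/t$ for all large $t$ has $z(t)\in E$ for all large integers $t$.*

*(c) If $C^0$ also satisfies B, there is $K$, independent of $N$, such that every solution tending to zero has $|I(t)|\le K/t$ for all large $t$.*

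The noise dies out like $n^{-1/2}$, far faster than the amplitudes change. A convergent sample path therefore follows a single solution. The noise is nevertheless strong enough to keep that solution out of any given small set.

**Lemma 3** *Let $E\subset\mathbb C^r$ have Hausdorff dimension less than $2r$. Almost surely on the event $w(n)\to w^*$, there is a solution $z(t)$ of (4), defined for large $t$, such that $|\pi(w(n))-z(\ln n)|=O(n^{-1/4})$ and $z(t)\notin E$ for all large integers $t$.*

**Theorem 1** *Let $C^0$ and $\eta$ be as in Lemma 2. Suppose an elliptic equilibrium has independent frequencies, and a positive multiple of its amplitude matrix is within $\eta$ of $C^0$. Then it is unstable, and the probability that strategies converge to it at rate $O(1/\sqrt{\ln n})$ is zero. If $C^0$ satisfies B, it is not learnable.*

*Proof.* Instability is Lemma 2(a).

Total payoffs differ from the sums of their conditional means by $o(n^{3/4})$ almost surely. So convergence of strategies implies $w(n)\to w^*$, and the rate $O(1/\sqrt{\ln n})$ carries over to $w(n)$.

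Fix $K'$. On the event that $|w(n)-w^*|^2\le K'/\ln n$ eventually, the solution in Lemma 3 has $|I(t)|\le K/t$ eventually. Here $K$ depends only on $K'$ and $D\pi(w^*)$. Taking $E$ from Lemma 2(b) shows that this event is null. Now let $K'$ run through the integers.

Under B, Lemma 2(c) supplies such a $K$ on the whole event of convergence, and the same argument applies. ∎

The conditions are easy to check in one case, which includes $r=2$.

**Lemma 4** *Let $r\ge2$. Suppose $C^0$ satisfies V, has no zero on its diagonal, and has no non-zero off-diagonal entries outside its first two rows. Then it satisfies D and B.*

### 3.2 Large Base Payoffs

Let $(\alpha,\beta)$ have payoffs of any sign, and fix an elliptic equilibrium with independent frequencies. Consider the equivalent game

$$(c_j+\epsilon\alpha_{ij},\ 1+\epsilon\beta_{ij}), \tag{7}$$

where $\epsilon>0$ is small, $c$ is near $\mathbf 1=(1,\dots,1)$ and $c\cdot q^*=1$. Strategies now move slowly, so $a$ stays close to $c\cdot q$ and $b$ stays close to 1. This suggests the limiting system

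$$\dot x=\frac{X(y)}{c\cdot q(y)},\qquad \dot y=Y(x). \tag{8}$$

Since $P$ has distinct negative eigenvalues, $x$ and $y$ can be chosen, independently of $c$, so that (8) reads

$$\begin{aligned}\dot x_k&=\omega_k\Big(y_k+\tfrac12\sum_{l,m} g^k_{lm}y_ly_m+O(|y|^3)\Big),\\ \dot y_k&=-\omega_k\Big(x_k+\tfrac12\sum_{l,m} f^k_{lm}x_lx_m+O(|x|^3)\Big).\end{aligned} \tag{9}$$

The coefficients are symmetric in their lower indices. Let $C(c)$ be the amplitude matrix of (9), with $z_k=x_k-iy_k$ to first order.

**Lemma 5** *In suitable coordinates, the amplitude matrix of (2) in the game (7) is a positive multiple of $C(c)+O(\epsilon)$, uniformly for $c$ near $\mathbf 1$.*

**Lemma 6** *$C(c)$ satisfies V, and for $k\ne l$*

$$C_{kl}(c)=\frac{\omega_k}{4}\sum_m\omega_m\big(f^k_{lm}g^m_{kl}-g^k_{lm}f^m_{kl}\big)\sum_{\sigma=\pm1}\frac{\sigma(\omega_k+\sigma\omega_l)}{\omega_m^2-(\omega_k+\sigma\omega_l)^2}. \tag{10}$$

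When $r=1$, Condition V forces $C(c)=0$, so the friction decides the outcome however weak it is. This is why two actions differ from three.

## 4. Games Equivalent to Zero-Sum Games

**Theorem 2** *For almost every matrix $M$ such that the equilibrium of $(M,-M)$ uses three or more actions for each player, there are numbers $\delta_j$ and $R_0$ with the following property. For every $R\ge R_0$, in the game*

$$\alpha_{ij}=R+M_{ij}+\delta_j,\qquad \beta_{ij}=R-M_{ij}, \tag{11}$$

*the unique equilibrium is unstable. With probability one, neither the pair of strategies nor the pair of empirical frequencies converges.*

To prove this, take a singular value decomposition on the support:

$$M_{ij}=v+\sum_{k=1}^r\omega_k\,\xi^k_i\chi^k_j .$$

Here $v$ is the value, the $\xi^k$ are orthonormal with mean zero under $p^*$, and the $\chi^k$ are orthonormal with mean zero under $q^*$. Define the third moments

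$$f_{klm}=\sum_ip_i^*\xi_i^k\xi_i^l\xi_i^m,\qquad g_{klm}=\sum_jq_j^*\chi_j^k\chi_j^l\chi_j^m .$$

**Lemma 7** *For almost every $M$ with $s\ge3$, the $\omega_k$ are positive and independent, and $f_{kll}\ne0$ for all $k\ne l$.*

*Proof of Theorem 2.* Choose coordinates so that

$$p_i\propto p_i^*\exp\Big(\sum_k x_k\xi_i^k\Big),\qquad q_j\propto q_j^*\exp\Big(\sum_k y_k\chi_j^k\Big),$$

and let $c=\mathbf 1+\sum_k\gamma_k\chi^k$ on the support. Then (8) is

$$\dot x_k=\omega_k\frac{q\cdot\chi^k}{c\cdot q},\qquad \dot y_k=-\omega_k\,p\cdot\xi^k .$$

Expanding gives (9) with

$$f^k_{lm}=f_{klm},\qquad g^k_{lm}=g_{klm}-1_{k=l}\gamma_m-1_{k=m}\gamma_l .$$

For $k\neq l$ one has $g^m_{kl}-g^k_{lm}=-1_{m=l}\gamma_k$. So only the term $m=l$ survives in (10). Its sum over $\sigma$ is $2\omega_l/(\omega_k^2-4\omega_l^2)$. Together with V this gives

$$C_{kl}(c)=\frac{\omega_k\omega_l^2}{2(4\omega_l^2-\omega_k^2)}\,\gamma_kf_{kll}\quad(k\ne l),\qquad C_{ll}(c)=-\frac12\sum_{k\ne l}C_{kl}(c). \tag{12}$$

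These expressions are linear in $\gamma$.

Take $\gamma_k=0$ for $k\ge3$, and take $\gamma_1,\gamma_2$ non-zero. Let $C^0$ be the resulting matrix (12). By Lemma 7, $C^0_{11}$ and $C^0_{22}$ are non-zero. So are the other diagonal entries, provided $\gamma_1/\gamma_2$ avoids finitely many values. By Lemma 4, $C^0$ satisfies V, D and B. Let $\eta$ be given by Lemma 2.

Put $\delta_j=\Lambda\sum_k\gamma_k\chi^k_j$ on the support and $\delta_j=0$ elsewhere. Dividing payoffs and initial reinforcements by $R$ leaves play unchanged. It turns (11) into (7) for the game $(M,-M)$, with $\epsilon=1/R$ and $c=\mathbf 1+\epsilon\delta$. By (12) and Lemma 5, the amplitude matrix is a positive multiple of

$$\epsilon\Lambda C^0+O(\epsilon)=\epsilon\Lambda\big(C^0+O(1/\Lambda)\big).$$

The implied constant does not depend on $\Lambda$ so long as $\epsilon$ and $\epsilon\Lambda$ are small. Fix $\Lambda$ so that the last error is below $\eta$, and then take $R_0$ large.

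By Theorem 1 the equilibrium is unstable and not learnable. It is the only equilibrium, so Lemma 1(a) completes the proof. ∎

**Example** Let

$$M=\begin{pmatrix}1&-1&0\\-1&3&-2\\0&-2&2\end{pmatrix}.$$

Both players mix uniformly in equilibrium. For $\lambda=3\pm\sqrt3$, the frequencies are $\lambda/3$ and the singular vectors are proportional to $(1,1-\lambda,\lambda-2)$. The ratio of the frequencies is $2+\sqrt3$, so they are independent.

For $k\ne l$, $f_{kll}$ is a non-zero multiple of the Vandermonde determinant of the entries of $\xi^l$, which are distinct. The vector $(2,-1,-1)$ has a non-zero component along both singular vectors. So the conclusion of Theorem 2 holds with $\delta=\Lambda(2,-1,-1)$ for any sufficiently large $\Lambda$. Apart from a constant, this is a bonus paid to player 1 whenever player 2 chooses her first action.

## 5. General Games

In a zero-sum game $C(\mathbf 1)=0$, which is why payments were needed above. This is exceptional.

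**Lemma 8** *In almost every game, at every mixed equilibrium $P$ has distinct non-zero eigenvalues. Moreover, at every elliptic equilibrium with $s\ge3$ the frequencies are independent and $C(\mathbf 1)$ satisfies D.*

**Theorem 3** *For almost every game $(\alpha,\beta)$ there is $R_0$ such that the following hold in $(\alpha+R,\beta+R)$ for all $R\ge R_0$.*

*(a) Every equilibrium using three or more actions is unstable, and the probability of convergence to it at rate $O(1/\sqrt{\ln n})$ is zero.*

*(b) No equilibrium using exactly three actions is learnable.*

*Proof.* There are finitely many equilibria, so each may be treated separately. A mixed equilibrium which is not elliptic is linearly unstable by Lemma 8, and Result HP applies. For an elliptic one, Lemmas 5, 6 and 8 allow Theorem 1 to be applied with $C^0=C(\mathbf 1)$ and $\epsilon=1/R$. If $s=3$, Condition B follows from Lemma 4. ∎

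The next result shows that neither the restriction to three or more actions nor the added constant can be dropped.

**Theorem 4** *(a) Pure and cyclic equilibria are stable in every game with positive payoffs.*

*(b) In a constant-sum game with positive payoffs, an elliptic equilibrium with independent frequencies is stable. So is the nearby equilibrium of every sufficiently close game, constant-sum or not.*

For each $s\ge3$ there is therefore an open set of $s\times s$ games with a stable, fully mixed equilibrium. In almost all of them, adding a large constant to the payoffs makes it unstable.

Combining Theorems 2–4 with Lemma 1(b) and Result HP gives the classification.

**Corollary** *In almost every game, and in almost every zero-sum game, an equilibrium is stable in all strategically equivalent games if and only if it is pure or cyclic. The same holds with 'learnable' in place of 'stable' in almost every zero-sum game, and in almost every game in which one player has at most three actions.*

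## 6. Discussion

**(a) The Maynard Smith Dynamic**

The adjusted replicator dynamic of Maynard Smith (1982) replaces $a$ and $b$ by current expected payoffs. In the game (7), after time is rescaled, it too equals (8) plus a smooth term of order $\epsilon$. Lemma 2 therefore applies to it. The equilibria in Theorems 2 and 3 are unstable under this dynamic, and those in Theorem 2 attract only a null set of initial conditions.

**(b) Other Learning Rules**

Fictitious play depends only on best replies. By Robinson (1951), its empirical frequencies converge in every game of the form (11). In the games of Theorem 2 those of reinforcement learning almost surely do not. The two models can thus be separated in the long run by a treatment which alters no incentive. The effect develops in time $\ln n$, however, and no claim is made about horizons of laboratory length.

**(c) Larger Supports**

Theorem 3 falls short of proving that general-sum equilibria with four or more actions are unlearnable. It proves that they are unstable. It also excludes convergence at the rate corresponding to $t^{-1/2}$, which is the rate of the mean dynamic in Theorem 4(b). Slower convergence is excluded when $C(\mathbf 1)$ satisfies B, and is otherwise left open. No such qualification applies to Theorem 2.

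## 7. Conclusion

Whether reinforcement learners can settle on a mixture of three or more actions is not determined by their incentives. In almost every zero-sum game which calls for such a mixture, strategically irrelevant payments can prevent convergence altogether. Generically, only pure equilibria and two-action cycles are stable under every such change.

## References

Beggs, A. W. (2002) 'On the Convergence of Reinforcement Learning', Discussion Paper 96, Department of Economics, Oxford. Revised version in *Journal of Economic Theory*, **122** (2005), 1–36

Benaïm, M. (1999) 'Dynamics of Stochastic Approximation Algorithms', *Lecture Notes in Mathematics*, **1709**, 1–68

Bohnenblust, H., Karlin, S. and L. Shapley (1950) 'Solutions of Discrete, Two-Person Games', in *Contributions to the Theory of Games I*, Princeton University Press

Brandière, O. and M. Duflo (1996) 'Les algorithmes stochastiques contournent-ils les pièges?', *Annales de l'Institut Henri Poincaré*, **32**, 395–427

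Bravo, M. (2016) 'An Adjusted Payoff-Based Procedure for Normal Form Games', *Mathematics of Operations Research*, **41**; arXiv:1106.5596

Carr, J. (1981) *Applications of Centre Manifold Theory*, Springer

Erev, I. and A. Roth (1998) 'Predicting How People Play Games: Reinforcement Learning in Experimental Games with Unique, Mixed Strategy Equilibria', *American Economic Review*, **88**, 848–881

Eshel, I. and E. Akin (1983) 'Coevolutionary Instability of Mixed Nash Solutions', *Journal of Mathematical Biology*, **18**, 123–133

Funai, N. (2019) 'Reinforcement Learning with Foregone Payoff Information in Normal Form Games', mimeo, Ryutsu Keizai University

Harsanyi, J. (1973) 'Oddness of the Number of Equilibrium Points: A New Proof', *International Journal of Game Theory*, **2**, 235–250

Hofbauer, J. (1996) 'Evolutionary Dynamics for Bimatrix Games: A Hamiltonian System?', *Journal of Mathematical Biology*, **34**, 675–688

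Hopkins, E. (2002) 'Two Competing Models of How People Learn in Games', *Econometrica*, **70**, 2141–2166

Hopkins, E. and M. Posch (2005) 'Attainability of Boundary Points under Reinforcement Learning', *Games and Economic Behavior*, **53**, 110–125

Kozlov, V. and S. Furta (2013) *Asymptotic Solutions of Strongly Nonlinear Systems of Differential Equations*, Springer

Kuznetsov, Y. (2004) *Elements of Applied Bifurcation Theory*, 3rd edition, Springer

Laslier, J.-F., Topol, R. and B. Walliser (2001) 'A Behavioral Learning Process in Games', *Games and Economic Behavior*, **37**, 340–366

Maynard Smith, J. (1982) *Evolution and the Theory of Games*, Cambridge University Press

Molchanov, A. (1961) 'Stability in the Case of a Neutral Linear Approximation', *Doklady Akademii Nauk SSSR*, **141**, 24–27

Pemantle, R. (1990) 'Nonconvergence to Unstable Points in Urn Models and Stochastic Approximations', *Annals of Probability*, **18**, 698–712

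Posch, M. (1997) 'Cycling in a Stochastic Learning Algorithm for Normal Form Games', *Journal of Evolutionary Economics*, **7**, 193–207

Robinson, J. (1951) 'An Iterative Method of Solving a Game', *Annals of Mathematics*, **54**, 296–301

Shilnikov, L., Shilnikov, A., Turaev, D. and L. Chua (1998) *Methods of Qualitative Theory in Nonlinear Dynamics, Part I*, World Scientific

Zeeman, E. C. (1980) 'Population Dynamics from Game Theory', *Lecture Notes in Mathematics*, **819**, 471–497

## Appendix

Write (4) as $\dot z=F(z)$, and let $L=DF(0)$. As a real matrix $L$ is skew-symmetric. Near zero, $\|DF(z)-L\|\le K_0|z|^2$, where $K_0$ depends only on $\Gamma$.

### Proof of Lemma 1

(a) Empirical frequencies differ from the time averages of the strategies by a term which tends to zero almost surely. The strategies have increments $O(1/n)$. The first claim therefore follows from Hardy's Tauberian theorem.

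Let $\Delta_n=(A_i(n+1)-A_i(n))/A_i(n)$. Its conditional mean is $(\alpha q(n))_i/A(n)$. Each time $\Delta_n\ne0$, $A_i$ rises by at least the smallest payoff. So $\sum\Delta_n^2$ is bounded by a constant, as in the proof of Theorem 7 of Beggs (2002). By martingale convergence and the bound $0\le\Delta-\ln(1+\Delta)\le\Delta^2/2$,

$$\ln A_i(n)-\sum_{k<n}\frac{(\alpha q(k))_i}{A(k)}$$

converges almost surely. Also $\sum1/A(k)=\infty$. Hence if $q(n)$ converges, every action which is not a best reply to its limit has probability tending to zero. The same holds for player 2.

(b) Every finite sequence of action pairs has positive probability. Along a sequence in which each pair $(i,j)$ has limiting frequency $p_i^*q_j^*$, one has $w(n)\to w^*$. So every neighbourhood of $w^*$ is visited with positive probability at arbitrarily late dates. An asymptotically stable rest point with this property is the limit with positive probability (Benaïm (1999), Theorem 7.3).

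### Proof of Lemma 2

Rescale $z$ so that $C$ itself is within $\eta$ of $C^0$.

**(a)** First, there is a non-zero $\theta\ge0$ with $(C\theta)_k=1$ whenever $\theta_k>0$. If some $C_{ll}>0$, take a multiple of the $l$th unit vector. Otherwise, for small $\eta$, every $C^0_{ll}$ is negative. By V, all column sums of $C^0$, and hence of $C$, are then positive. Take a symmetric Nash equilibrium $\theta$ of the symmetric game with matrix $C$. Its payoff is at least the average of the numbers $(C\theta)_k$, which is positive. Divide $\theta$ by this payoff.

Drop the remainder in (4) and restrict to the support of $\theta$. Following the method in Kozlov and Furta (2013), for $t<0$ put $\tau=\ln|t|$, $u=1/|t|$ and $I=uJ$. This gives the polynomial system

$$\frac{dJ_k}{d\tau}=J_k\big(1-(CJ)_k+O(u)\big),\qquad \frac{du}{d\tau}=-u .$$

It has the rest point $(\theta,0)$. There the coordinate $u$ is a left eigenvector with eigenvalue $-1$, so the stable manifold contains points with $u>0$. Hence the truncated equation has a solution $\hat z(t)$ whose amplitudes satisfy $|t|\hat I(t)\to\theta$ as $t\to-\infty$.

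Let $z$ solve (4) with $z(-T)=\hat z(-T)$. While $|t|$ is large and $|z-\hat z|\le|\hat z|$,

$$\frac{d}{dt}|z-\hat z|\le\frac{K_1}{|t|}|z-\hat z|+O(|t|^{-N-1/2}),$$

where $K_1$ depends only on $\Gamma$ and $\theta$. Take $N>K_1+2$. Gronwall's inequality gives $|z-\hat z|=O(|t|^{-N+1/2})$, uniformly in $T$.

So for a fixed large $t_0$, $|z(-t_0)|\ge|\hat z(-t_0)|/2$ for every $T>t_0$. Since $z(-T)\to0$ as $T\to\infty$, the origin is not Lyapunov stable.

**(b)** By D there is a row vector $\lambda$ with $\lambda C^0=(2,\dots,2)$. Put $\nu=1/(2\sum|\lambda_k|)$. By V and (6), $\eta$ can be chosen so that, near zero,

$$\lambda CI\ge\tfrac32|I|,\qquad \operatorname{div}F\ge-\tfrac{\nu}{4}|I|. \tag{A1}$$

By (5), near zero the derivative of $1/|I|$ is bounded by a constant depending only on $C$. After enlarging $K$, every non-zero solution under consideration therefore satisfies, for all large integers $t_0$,

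$$\frac1{Kt}\le|I(t)|\le\frac Kt\qquad(t\ge t_0). \tag{A2}$$

Take $N>\nu K$ and fix a large $t_0$. Put $S(t)=\int_{t_0}^t|I|$. Then $S(t)$ lies between $K^{-1}\ln(t/t_0)$ and $K\ln t$.

*Some amplitude is often very small.* Every solution obeying (A2) satisfies

$$\min_kI_k(2^n)\le e^{-\nu S(2^n)} \tag{A3}$$

for infinitely many $n$. Suppose not. Then $I_k(2^n)\ge2^{-n\nu K}$ for all $k$ and all large $n$. By (5), $\dot I_k\ge-O(1/t)I_k-O(t^{-N-1})$. So for all large $t$, $I_k(t)$ is at least a positive constant times $t^{-\nu K}$. The remainder in (5) is then $o(I_k|I|)$, and (A1) gives

$$\sum_k\lambda_k\ln I_k(t)\ge S(t)-O(1).$$

But at $t=2^n$ each $|\ln I_k|$ is at most $\nu S$, so the left side is at most $S/2$. Since $S\to\infty$, this is a contradiction.

*Few solutions have this property.* Let $E_n$ be the set of values $z(t_0)$ of solutions obeying (A2) and, for this $n$, (A3). Put $\ell=4K_0K+\nu K+1$, and let $E_n'$ be the $2^{-\ell n}$-neighbourhood of $E_n$.

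Let $z'$ start in $E'_n$, within $2^{-\ell n}$ of such a solution $z$. Since $L$ is skew-symmetric, $|z'-z|$ grows at proportional rate at most $4K_0K/t$ while it is below $|z|$. For large $n$ it follows that

$$|z'(t)-z(t)|\le2^{-(\nu K+1)n}\qquad(t_0\le t\le2^n).$$

Hence at time $2^n$ the quantities corresponding to $z'$ satisfy $|S'-S|\le1$ and $\min_kI'_k\le2e^{-\nu S}$.

By (A1), the Jacobian of the map $z'(t_0)\mapsto z'(2^n)$ is at least $e^{-\nu S'/4}$. Its product with $(\min_kI_k')^{-1/2}$ is therefore at least a constant times $e^{\nu S/4}$, and so at least a constant times $2^{n\nu/(4K)}$. The function $(\min_kI_k)^{-1/2}\le\sum_k|z_k|^{-1}$ is integrable over the unit ball of $\mathbb C^r$. A change of variables now gives

$$\operatorname{vol}(E_n')=O(2^{-n\nu/(4K)}).$$

So $E_n$ can be covered by $O(2^{2r\ell n-n\nu/(4K)})$ balls of radius $2^{1-\ell n}$. The set of points lying in infinitely many $E_n$ therefore has Hausdorff dimension at most $2r-\nu/(4K\ell)$. This bound does not depend on $t_0$. Let $E$ be the union of these sets over large integers $t_0$, together with the origin.

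**(c)** There are $T$ and $\eta_0>0$ such that no non-negative path on $[-T,T]$ satisfies

$$|J(0)|=1,\qquad |J|\le2,\qquad |\dot J_k-J_k(C^0J)_k|\le\eta_0\ \text{ for all }k.$$

Otherwise the Arzelà–Ascoli theorem would produce a solution violating B. Choose $\eta$ small relative to $\eta_0$.

For a non-zero solution tending to zero, let $t_n$ be the last time at which $|I|=2^{-n}$. If $n$ is large and $t_n-t_{n-1}>2^nT$, then by (5), $J(\tau)=2^nI(t_n+2^n\tau)$ is a path of the excluded kind. Hence $t_n\le2^{n+1}T+O(1)$. On $[t_{n-1},t_n]$ one has $|I|\le2^{1-n}$, which is at most $5T/t$ for large $n$.

### Proof of Lemma 3

Put $z_n=\pi(w(n))$. While $w(n)$ is near $w^*$, a Taylor expansion gives

$$z_{n+1}=z_n+\frac1n\big(F(z_n)+\zeta_{n+1}\big)+O(n^{-2}). \tag{A4}$$

Here $\zeta_{n+1}$ is a bounded martingale difference whose conditional covariance is a continuous function of $w(n)$. Let $\Sigma$ be its value at $w^*$.

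*Step 1: $\Sigma$ is positive definite.* Within the face of the support, $D\pi(w^*)$ is onto, and its kernel is spanned by $(p^*,0)$ and $(0,q^*)$. So a non-zero real linear functional of $z$ pulls back to a pair $(\phi,\psi)\ne0$ with $\phi\cdot p^*=\psi\cdot q^*=0$.

When $(i,j)$ is played, its value on the noise is $\alpha_{ij}\phi_i+\beta_{ij}\psi_j$. If this vanished throughout the support, all the $\phi_i$ would have the same sign. That would force $\phi=0$ and then $\psi=0$.

*Step 2: a test function.* Fix $\kappa\in(0,1/12)$ with $2r-(12r+4)\kappa>\dim E$. Put $G=L+\frac12\mathrm{Id}$ and

$$\mathcal L\varphi=\tfrac12\operatorname{tr}(\Sigma D^2\varphi)+Gz\cdot\nabla\varphi .$$

The positive definite matrix $\Theta=\int_0^\infty e^{-tG}\Sigma e^{-tG^{\top}}dt$ solves $G\Theta+\Theta G^{\top}=\Sigma$. So $\varphi_0=\exp(-z^{\top}\Theta^{-1}z/2)$ satisfies

$$\mathcal L\varphi_0=-(\operatorname{tr}G)\varphi_0=-r\varphi_0 .$$

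For $\varphi_1=(1+|z|^2)^{-r}$, the ratio $\mathcal L\varphi_1/\varphi_1$ tends to $-r$ at infinity. Hence for small $\mu>0$, the function $\varphi=\varphi_0+\mu\varphi_1$ lies between two positive multiples of $\varphi_1$ and satisfies

$$\mathcal L\varphi\le-(r-\kappa)\varphi,\qquad \|D^j\varphi\|=O\big((1+|z|)^{-j}\varphi\big)\quad(j\le3). \tag{A5}$$

*Step 3: the shadowing solution.* Let $\epsilon\le\kappa$ be small. Cut off the non-linear part of $F$, so that it vanishes outside a small ball and $\|DF-L\|\le\epsilon$ everywhere. The resulting flow $\Phi_t$ preserves that ball. It satisfies $\|D\Phi_t\|\le e^{\kappa|t|}$ and $\|D^2\Phi_t\|=O(e^{2\kappa|t|})$.

Choose a neighbourhood $U$ of $w^*$ on which the cut-off has no effect and the covariance is within $\epsilon$ of $\Sigma$. For large $n_0$, let $\tau$ be the first $n\ge n_0$ with $w(n)\notin U$. It is enough to work on $\{\tau=\infty\}$ for each such $n_0$.

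Put $Y_n=\Phi_{-\ln n}(z_n)$. Before $\tau$, (A4) shows that $Y_{n+1}-Y_n$ is a martingale difference of size $O(n^{-1+\kappa})$ plus a term $O(n^{-2+2\kappa})$. After multiplication by $n^{1/2-2\kappa}$ the martingale differences are still square-summable, so their weighted series converges almost surely.

Summation by parts shows that, almost surely on $\{\tau=\infty\}$, $Y_n$ has a limit $Y_\infty$ and

$$|Y_n-Y_\infty|\le n^{-1/2+2\kappa}\qquad(n\ge n_1) \tag{A6}$$

for some $n_1$. Put $z(t)=\Phi_t(Y_\infty)$. Then $|z_n-z(\ln n)|\le n^{-1/2+3\kappa}$ for $n\geq n_1$. If $w(n)\to w^*$, then $z(t)\to0$, so $z(t)$ eventually solves the original equation (4).

*Step 4: the law of $Y_\infty$.* Fix $y$ in the ball and put $Z_n=\sqrt n\,(z_n-\Phi_{\ln n}(y))$. Before $\tau$,

$$Z_{n+1}-Z_n=\frac{\zeta_{n+1}}{\sqrt n}+\frac{GZ_n+e_n}{n}+O(n^{-3/2}),\qquad |e_n|\le\epsilon|Z_n|,$$

where $e_n$ is known at stage $n$. The whole increment is $O(n^{-1/2})$. By Taylor's theorem and (A5), for $\epsilon$ small and $n_0$ large,

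$$\mathbb E\big(\varphi(Z_{n+1})\mid\mathcal F_n\big)\le\Big(1-\frac{r-2\kappa}{n}\Big)\varphi(Z_n)\qquad\text{on }\{\tau>n\}.$$

Hence $\mathbb E(\varphi(Z_n);\tau>n)=O(n^{-r+2\kappa})$, uniformly in $y$.

Fix $n_1$, and let $\Omega_1$ be the event that $\tau=\infty$ and (A6) holds. On $\Omega_1$, for $n\ge n_1$, the inequality $|Y_\infty-y|\le n^{-1/2}$ implies $|Z_n|\le2n^{3\kappa}$. Markov's inequality gives

$$\Pr\big(\Omega_1,\ |Y_\infty-y|\le n^{-1/2}\big)=O\big(n^{-r+(6r+2)\kappa}\big).$$

So the law of $Y_\infty$ on $\Omega_1$ gives every ball of radius $\rho$ mass $O(\rho^{2r-(12r+4)\kappa})$. By the choice of $\kappa$, it gives no mass to $\bigcup_{t\in\mathbb N}\Phi_{-t}(E)$, which has the same dimension as $E$. A union over $n_0$ and $n_1$ completes the proof.

### Proof of Lemma 4

By V, $C^0_{21}=-2C^0_{11}$ and $C^0_{12}=-2C^0_{22}$. The determinant is therefore $-3\prod_lC^0_{ll}$, which gives D.

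Consider a solution bounded for all real $t$. For $l\ge3$ one has $\dot I_l=C^0_{ll}I_l^2$, so $I_l\equiv0$. Then $J_k=-C^0_{kk}I_k$ satisfies

$$\dot J_1=J_1(2J_2-J_1),\qquad \dot J_2=J_2(2J_1-J_2).$$

The product $J_1J_2(J_2-J_1)$ is conserved.

If this product is zero, the solution lies on one of three invariant lines. On each the equation is $\dot J=\pm J^2$, so the solution is zero.

If the product is non-zero, $|J_1|$ and $|J_2|$ are bounded away from zero, so $\ln|J_1J_2^2|$ is bounded. But its derivative is $3J_1$, which has constant sign and is bounded away from zero. This is impossible, which proves B.

### Proof of Lemma 5

On the face, (2) for the game (7) is

$$\dot x=\epsilon X(y)/a,\quad \dot y=\epsilon Y(x)/b,\quad \dot a=c\cdot q+\epsilon\,p\alpha q-a,\quad \dot b=1+\epsilon\,p\beta q-b .$$

Adjoin $\dot c=0$ and $\dot\epsilon=0$. Apply Result CM at $x=y=0$, $a=b=1$, $c=\mathbf 1$, $\epsilon=0$. It gives a locally invariant graph

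$$a=\hat a(x,y,c,\epsilon),\qquad b=\hat b(x,y,c,\epsilon),$$

which may be taken of class $C^6$. The graph contains all nearby rest points. So it contains $w^*$, and at $\epsilon=0$ one has $\hat a=c\cdot q$ and $\hat b=1$.

For fixed $c$ and $\epsilon>0$, the field on the graph is $\epsilon(X/\hat a,Y/\hat b)$. Its eigenvalues at zero are purely imaginary, so the graph is a centre manifold of $w^*$.

After division by $\epsilon$, the Taylor coefficients of this field up to order three differ from those of (8) by $O(\epsilon)$, uniformly in $c$. Rescaling $y$ and time by factors $1+O(\epsilon)$ makes the linear parts equal. The result follows because $\Gamma$ is smooth in these coefficients.

### Proof of Lemma 6

The field (8) has zero divergence. In the coordinates of (4) it therefore preserves a smooth density $e^h$, so $\operatorname{div}F=-F\cdot\nabla h$. Since $F$ has no quadratic terms, the quadratic part of the right side is $-Lz\cdot\nabla h_2$, where $h_2$ is the quadratic part of $h$. This has mean zero on each torus $I=\text{const}$. Comparison with (6) gives V.

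For (10), let $\mathcal B$ and $\mathcal T$ be the second and third derivatives of (9) at zero. Let $e_k^\sigma$ have coordinates $x_k=1/2$ and $y_k=\sigma i/2$, and all others zero. It is an eigenvector of the linear part $L$, with eigenvalue $\sigma i\omega_k$.

Equating coefficients of $z_kz_l\bar z_l$ in the usual way (see Kuznetsov (2004), Ch. 8) shows that $\Gamma_{kl}$ is the value of $x_k-iy_k$ on the vector

$$\mathcal T(e_k^+,e_l^+,e_l^-)+\mathcal B(e_k^+,h^0)+\sum_{\sigma=\pm1}\mathcal B(e_l^{-\sigma},h^\sigma). \tag{A7}$$

Here $\nu_\sigma=\omega_k+\sigma\omega_l$ and

$$h^0=-L^{-1}\mathcal B(e_l^+,e_l^-),\qquad h^\sigma=(i\nu_\sigma-L)^{-1}\mathcal B(e_k^+,e_l^\sigma).$$

The vector $h^0$ is real. So the first two terms of (A7) have imaginary $x$-components and real $y$-components. They contribute nothing to $\mathrm{Re}\,\Gamma_{kl}$.

The $(x_m,y_m)$ components of $\mathcal B(e_k^+,e_l^\sigma)$ are $-\frac{\omega_m}4(\sigma g^m_{kl},f^m_{kl})$. Inverting the corresponding 2×2 block gives

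$$\mathrm{Im}\,(h^\sigma_{x_m},h^\sigma_{y_m})=-\frac{\omega_m\nu_\sigma}{4(\omega_m^2-\nu_\sigma^2)}\,(\sigma g^m_{kl},f^m_{kl}).$$

The contribution of $\mathcal B(e_l^{-\sigma},h^\sigma)$ to $\mathrm{Re}\,\Gamma_{kl}$ is

$$\frac{\omega_k}2\sum_m\big(\sigma g^k_{lm}\,\mathrm{Im}\,h^\sigma_{y_m}-f^k_{lm}\,\mathrm{Im}\,h^\sigma_{x_m}\big).$$

Substituting, summing over $\sigma$ and doubling yields (10).

### Proof of Lemma 7

There are finitely many possible supports, so it suffices to treat $s\times s$ matrices with a fully mixed equilibrium. Any choice of $v$, interior $p^*,q^*$, positive $\omega_k$ and orthonormal frames $\xi,\chi$ defines such a matrix, and does so continuously.

The determinant of $P$ and the discriminant of its characteristic polynomial are rational in $M$. They are non-zero when the $\omega_k$ are positive and distinct, and hence for almost every $M$. Near such an $M$, the data $(p^*,q^*,\omega,\xi,\chi)$ can be chosen as real-analytic functions of $M$.

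Suppose that a non-trivial integer relation $\sum n_k\omega_k=0$, or a relation $f_{kll}=0$ with $k\neq l$, held on a set of positive measure. By analyticity it would hold on an open set of matrices, and hence on an open set of data. For the first kind of relation this is plainly impossible.

For the second, fix $p^*$. By analyticity and changes of sign, $f_{kll}$ would vanish for every orthonormal frame. The cubic $\sum_ip_i^*\xi_i^3$ would then have zero derivative on the unit sphere of mean-zero vectors. That sphere is connected because $r\ge2$, and the cubic is odd, so it would vanish identically. But since $s\ge3$, some $p_i^*\ne1/2$, and the centred indicator of that action has non-zero third moment.

### Proof of Lemma 8

Again it suffices to treat $s\times s$ games with a fully mixed equilibrium. The claim about eigenvalues follows by rationality, as in Lemma 7.

Up to terms depending on the opponent's action, an elliptic game is determined by $p^*$, $q^*$, the $\omega_k$, and the two bases which define $x$ and $y$ in (9). The bases need not now be orthonormal, so these data range over an open subset of a Euclidean space. The payoffs and the coefficients $f^k_{lm},g^k_{lm}$ are rational functions of the data. By Lemma 6, so is

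$$\det C(\mathbf 1)\prod_lC_{ll}(\mathbf 1). \tag{A8}$$

Whether (A8) vanishes does not depend on the scaling or order of the eigenvectors.

As in Lemma 7, a failure on a set of games of positive measure would imply that either a fixed frequency relation holds, or (A8) vanishes, on an open set of data. The first is impossible. Since (A8) is rational, it remains to find one game where it is non-zero.

Take an $s\times s$ matrix $M$ of value zero satisfying Lemma 7, with a fully mixed equilibrium. Take $\gamma$ as in the proof of Theorem 2, scaled so that $c>0$. Make the projective change of variables $\tilde q_j=c_jq_j/(c\cdot q)$, familiar from Zeeman (1980). It turns (8) into the ordinary replicator dynamic of the game $(M_{ij}/c_j,-M_{ij})$. The matrix $C(\mathbf 1)$ of this game is therefore given by (12), and it satisfies D.

### Proof of Theorem 4

At a pure equilibrium all eigenvalues are negative. In the other cases Result CM(iii) allows attention to be restricted to the face of the support.

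Suppose that on the support

$$\alpha_{ij}=c_j(1+H_{ij}),\qquad \beta_{ij}=d_i(1-\kappa H_{ij}),\qquad \tilde pH=0,\qquad H\tilde q=0, \tag{A9}$$

where $c_j,d_i,\kappa>0$ and $\tilde p,\tilde q$ are positive probability vectors. Put

$$\tilde a=\sum_i d_ia_i,\qquad \tilde b=\sum_j c_jb_j,\qquad W=\sum_{i,j}d_ia_iH_{ij}c_jb_j .$$

The following is a reweighted form of the Lyapunov function in Section 5 of Beggs (2002):

$$\mathcal V=\kappa\sum_i\tilde p_i\ln a_i+\sum_j\tilde q_j\ln b_j-(1+\kappa)\ln(\kappa\tilde a+\tilde b).$$

Direct calculation from (2) gives

$$\dot{\mathcal V}=\frac{\kappa(\tilde a-\tilde b)^2}{ab(\kappa\tilde a+\tilde b)},\qquad \frac d{dt}(\tilde a-\tilde b)=\frac{(1+\kappa)W}{ab}-(\tilde a-\tilde b). \tag{A10}$$

**(a)** Take a cyclic equilibrium. Consider the Markov chain which moves from $i$ to $j$ with probability $\alpha_{ij}q_j^*/v_1$, and from $j$ to $i$ with probability $p_i^*\beta_{ij}/v_2$. Its stationary law gives positive probability vectors with

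$$\tilde q_j=q_j^*c_j/v_1,\qquad \tilde p_i=p_i^*d_i/v_2,\qquad\text{where } c=\tilde p\alpha,\ \ d=\beta\tilde q .$$

The matrices $(\alpha_{ij}/c_j-1)$ and $(\beta_{ij}/d_i-1)$ are non-zero. Both have left null vector $\tilde p$ and right null vector $\tilde q$. Being 2×2, they are proportional, and the factor is negative because best replies cycle. So (A9) holds.

The function $\mathcal V$ is maximised exactly on the ray through $w^*$. Together with $\dot a=p\alpha q-a$ and $\dot b=p\beta q-b$, this gives Lyapunov stability.

On an orbit with $\dot{\mathcal V}\equiv0$, (A10) gives $W\equiv0$. This means $(p_1-p_1^*)(q_1-q_1^*)\equiv0$. If one factor were non-zero at some time, the other would vanish on an interval while having non-zero derivative. So both vanish. LaSalle's principle now gives asymptotic stability.

**(b)** Divide each player's payoffs by his equilibrium payoff. Then (A9) holds with $c_j=d_i=1$, $\tilde p=p^*$ and $\tilde q=q^*$. Use the coordinates of Section 4 for the matrix $H$, with $z_k=\sqrt\kappa\,x_k-iy_k$ to first order.

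By (A10), on the centre manifold $a-b$ has no linear part. Its quadratic part $\psi$ satisfies

$$\psi+Lz\cdot\nabla\psi=(1+\kappa)\sum_k\omega_kx_ky_k .$$

The right side does not vanish identically on any torus with $I\ne0$, so neither does $\psi$.

The quadratic part of $\mathcal V$ on the centre manifold is $-|I|/2$. Averaging the quartic terms of $\dot{\mathcal V}$ over a torus gives

$$-\frac12\sum_kI_k(CI)_k=\frac{\kappa}{1+\kappa}\,\operatorname{mean}(\psi^2)>0\qquad(I\ge0,\ I\ne0).$$

So near zero $|I|$ falls at a rate at least proportional to $|I|^2$, and the equilibrium is stable.

In nearby games the equilibrium remains regular and elliptic, with no frequency relation of order four or less. The matrix $C$ varies continuously, so the strict inequality persists, and stability with it.
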